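# Sharp uniform bounds on correlators in quadratic quantum spin chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how slowly correlations can decay in the class of quantum spin chains which are quadratic in the Fermi operators and have the symmetries of the classical compact groups. We work in the thermodynamic limit, with no restriction on the range of the couplings or the number of Fermi points. For $U(N)$ symmetry, the moduli $X_n$, $Y_n$, $Z_n$ of the correlators $\langle\sigma^x_0\sigma^x_n\rangle$, $\langle\sigma^y_0\sigma^y_n\rangle$ and $\langle\prod_{l=1}^n\sigma^z_l\rangle$ satisfy $X_nY_n\le C/n$ and $(X_n+Y_n)Z_n\le Cn^{-1/2}$ at every temperature, with an absolute constant $C$. In particular $X_n\le Cn^{-1/2}$ in every isotropic chain. For orthogonal and symplectic symmetry, the transverse correlation between the end spin and spin $n$ is at most $Cn^{-3/4}$. All these exponents are optimal. The results for $U(N)$ follow from the inequality $|D_n(f)D_n(z^kf)|\le C_kn^{-k/2}$, which we prove for the Toeplitz determinants of every measurable scalar symbol with $|f|\le1$.

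---

Critical exponents are usually computed by fixing a Hamiltonian and letting the distance tend to infinity. When a whole class of systems is solvable, one may instead fix the distance and ask which member of the class is the most strongly correlated. The answer limits what any tuning of the couplings can achieve. We determine it here, up to a constant factor, for the transverse correlations of isotropic spin chains related to random matrix theory, and we find the corresponding constraint on anisotropic chains.

These chains were introduced by Keating and Mezzadri [1], and their critical properties were studied by Hutchinson, Keating and Mezzadri [2]. For an isotropic, translationally invariant chain with $2R$ Fermi points, the correlators were found in [2] to decay like $n^{-R/2}$. Part of that calculation was corrected by Hutchinson and Jones [3]. Jones and Verresen [4] treated anisotropic chains of finite range, and gapped long-range chains were considered in [5]. The calculations at criticality rest on the Fisher–Hartwig theorem of Deift, Its and Krasovsky [6].

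The formula $n^{-R/2}$ suggests that $n^{-1/2}$ is the slowest decay available to an isotropic chain. It does not prove this, because it is not uniform in the couplings. At a given distance $n$, Fermi points may be merging, and their number may grow with $n$. Uniform estimates are known for positive symbols with a fixed number of singularities [7, 8]. They are also known for certain symbols $e^{tV}$ with $V_l=O(1/|l|)$ and $t$ small [9]. Neither setting contains the sign of a general dispersion relation.

An anisotropic chain can have long-range order, so there the question is whether two correlators can be large together. Levin [10] proved that a gapped chain with Ising symmetry cannot have both an order parameter and a disorder parameter; see [11] for random chains. Those theorems allow interactions, but they require a gap condition. For our quadratic chains we obtain a sharp inequality at each distance, with no condition on the gap or on locality. To our knowledge, bounds of this kind with the optimal exponent have not been obtained before.

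Section 1 recalls the class of chains. Section 2 proves the inequality for Toeplitz determinants, and Section 3 applies it to the correlators and shows that it is sharp. Section 4 treats the orthogonal and symplectic classes.

## 1 The class of quantum spin chains

As in [1, 2], we consider the spin chains which the Jordan–Wigner transformation takes to

$$\mathcal H=\sum_{j,l}\Big(A_{jl}b_j^\dagger b_l+\frac\gamma2B_{jl}\big(b_j^\dagger b_l^\dagger-b_jb_l\big)\Big)-2h\sum_jb_j^\dagger b_j,$$

with $A$ real symmetric and $B$ real antisymmetric. For $U(N)$ symmetry these matrices depend only on $j-l$. For the other groups $\gamma=0$, the sites are $j\ge0$, and $A$ has a Toeplitz plus Hankel structure (see Appendix A).

In the thermodynamic limit the couplings are the Fourier coefficients of a function $\Lambda(\theta)$, whose modulus is the dispersion relation. We assume that $\Lambda\ne0$ almost everywhere. The ground state is described by the symbol $g=\Lambda/|\Lambda|$, and the state at inverse temperature $\beta$ by $g=(\Lambda/|\Lambda|)\tanh(\beta|\Lambda|/2)$. We shall use only that $|g|\le1$, and that $g$ is real and even when $\gamma=0$.

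Integrals over the unit circle $\mathbb T$ are taken with respect to normalised Lebesgue measure. We write $z=e^{i\theta}$ and

$$f_l=\int fz^{-l},\qquad T_n(f)=(f_{i-j})_{i,j=0}^{n-1},\qquad D_n(f)=\det T_n(f).$$

Thus $D_n(f)$ is the average of $\det f(U)$ over $U(n)$. For $U(N)$ symmetry, Wick's theorem gives [12, 2]

$$\begin{aligned}
X_n&:=|\langle\sigma^x_0\sigma^x_n\rangle|=|D_n(zg)|,\\
Y_n&:=|\langle\sigma^y_0\sigma^y_n\rangle|=|D_n(z^{-1}g)|,\\
Z_n&:=\Big|\Big\langle\prod_{l=1}^n\sigma^z_l\Big\rangle\Big|=|D_n(g)|.
\end{aligned}\tag{1}$$

## 2 An inequality for Toeplitz determinants

**Theorem 1.** *For each integer $k\ge1$ there is a constant $C_k$ such that, for all $n\ge1$ and all measurable $f:\mathbb T\to\mathbb C$ with $|f|\le1$,*

$$|D_n(f)\,D_n(z^kf)|\le C_k\,n^{-k/2}.$$

The two determinants are minors of a single rectangular Toeplitz matrix. We bound the polynomials in its kernel, first in weighted $L^2$ spaces and then in $L^4$. An integration by parts then expresses the product of the determinants through these polynomials.

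In this section $C$ and $c$ denote positive constants depending only on $k$. Since $|D_n(f)|\le1$, we may take $n$ large. We may also assume that $|f|=1$ everywhere. Indeed, $f$ is the mean of two unimodular functions $f^\pm$, and the unimodular functions $f+\frac12(f^+-f^-)\operatorname{sgn}\cos r\theta$ converge weakly to $f$ as $r\to\infty$.

Let $V_n$ be the space of polynomials of degree less than $n$, and $\Pi_n$ the orthogonal projection onto it. We measure the oscillation of a function $\psi$ by

$$\mathcal E_n(\psi)=\sum_{l\in\mathbb Z}\min(|l|,n)\,|\psi_l|^2,\qquad \mathcal S_n(\psi)=\sum_{l\in\mathbb Z}\min(l^2/n,n)\,|\psi_l|^2.$$

The first counts all scales down to $1/n$, and the second only the scale $1/n$.

### 2.1 The kernel

Let $M=(f_{i-j})$ with $0\le i<n$ and $0\le j<n+k$. This is the matrix of the map $p\mapsto\Pi_n(fp)$ on $V_{n+k}$. Suppose that it has rank $n$. Choose an $(n+k)\times k$ matrix $P$ whose columns span $\ker M$, normalised so that $\det P^*P=\det MM^*$. Regard the columns as polynomials $p_1,\dots,p_k$, and put

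$$\Psi(x_1,\dots,x_k)=\Psi_{n,f}(x_1,\dots,x_k)=\det\big(p_i(x_j)\big)_{i,j=1}^k.$$

For every positive definite matrix $G$ we have

$$\det(P^*GP)=\det G\,\det(MG^{-1}M^*).\tag{2}$$

In an orthonormal basis whose first $k$ vectors span $\ker M$, this is Jacobi's identity $\det G_{11}=\det G\det(G^{-1})_{22}$ for the diagonal blocks.

Take $G$ diagonal and expand both sides of (2) by the Cauchy–Binet formula. Comparing coefficients shows that each maximal minor of $P$ has the same modulus as the complementary maximal minor of $M$.

### 2.2 A weighted estimate

Given points $\zeta_1,\dots,\zeta_k$ in the open unit disc, define

$$s(z)=\prod_{i=1}^k(1-\bar\zeta_iz)^{1/2},\qquad w=|s|^{-2},\qquad u=s^2/|s|^2.$$

The constants below do not depend on these points.

**Lemma 2.** *If $m\ge3k$, then $\operatorname{dist}(1,sV_m)^2\le C/m$ in $L^2(\mathbb T)$.*

*Proof.* Write $(1-z)^{-1/2}=\sum\lambda_jz^j$. The $\lambda_j$ decrease and satisfy $0<\lambda_j\le(j+1)^{-1/2}$. Let $d=\lfloor m/3k\rfloor$ and $y(z)=(1-z)^{1/2}\sum_{j<d}\lambda_jz^j$. For $|z|<1$, direct estimation and summation by parts give, respectively,

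$$|y|\le2(d|1-z|)^{1/2},\qquad|1-y|\le2(d|1-z|)^{-1/2}.$$

In particular $|y|\le3$. The function $\tilde y=(3y-y^3)/2$ is $(1-z)^{1/2}$ times a polynomial of degree less than $3d$, and

$$|1-\tilde y|=\tfrac12|1-y|^2|2+y|\le C\min\big(1,(d|1-z|)^{-1}\big).$$

Hence each function $\tilde y(\bar\zeta_iz)$ is bounded by $C$ and lies within $Cd^{-1/2}$ of $1$ in $L^2(\mathbb T)$. The same is then true of their product, which belongs to $sV_m$. ∎

**Lemma 3.** *If $n\ge6k$, $|f|=1$ and $M$ has rank $n$, then*

$$\int_{\mathbb T^k}|\Psi(x)|^2\prod_iw(x_i)\,dx\le C\,e^{-c\,\mathcal E_n(fu)}\prod_{i,j=1}^k|1-\bar\zeta_i\zeta_j|^{-1/2}.$$

*Proof.* By Andréief's identity and (2) with $G=T_{n+k}(w)$, the integral equals

$$k!\,D_{n+k}(w)\,D_n(1/w)\,\det FF^*,\qquad F=T_n(1/w)^{-1/2}\,M\,T_{n+k}(w)^{-1/2}.$$

For a smooth real function $V$ with $V_0=0$, the determinants $D_n(e^V)$ are nondecreasing and converge to $\exp\sum_{l\ge1}l|V_l|^2$. This is the strong Szegő theorem in its monotone form [13, Chapter 6]. The function $\log w$ has mean zero, and $(\log w)_l=\sum_i\bar\zeta_i^{\,l}/(2l)$ for $l\ge1$. Therefore

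$$D_{n+k}(w)D_n(1/w)\le\prod_{i,j}|1-\bar\zeta_i\zeta_j|^{-1/2}.$$

Also $\det FF^*\le e^{-\delta}$, where $\delta=n-\operatorname{tr}FF^*$. It remains to prove that

$$\mathcal E_n(fu)\le C\delta+C.\tag{3}$$

Put $\mathcal A=|s|^{-1}V_{n+k}$ and $\mathcal B=|s|V_n$. In orthonormal bases, $F$ represents multiplication by $f$ on $\mathcal A$ followed by projection onto $\mathcal B$. Summing over an orthonormal basis of $\mathcal B$, we get

$$\delta=\sum_e\operatorname{dist}(\bar fe,\mathcal A)^2=\sum_e\operatorname{dist}(z^kfe,\mathcal A)^2.\tag{4}$$

The second equality holds because the antiunitary maps $a\mapsto z^{n+k-1}\bar a$ and $e\mapsto z^{n-1}\bar e$ preserve $\mathcal A$ and $\mathcal B$ respectively.

Let $\Pi_+$ be the projection onto the Hardy space $H^2$, let $\Pi_-=1-\Pi_+$, and let $H_\psi e=\Pi_-(\psi e)$ be the Hankel operator on $H^2$. Let $\Pi^s$ be the projection onto $sV_n$. With $v=s/|s|$ we have $\mathcal A\subset vH^2$, $\mathcal B=\bar v\,sV_n$ and $v^2=u$. Thus (4) gives, with $\psi=fu$,

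$$\|H_{\bar\psi}\Pi^s\|_{HS}^2\le\delta,\qquad\|H_{\Theta\psi}\Pi^s\|_{HS}^2\le\delta,\qquad\text{where }\ \Theta=z^k\bar u^2=\prod_i\frac{z-\zeta_i}{1-\bar\zeta_iz}.$$

Now $H_{\Theta\psi}=\Pi_-\Theta H_\psi$, and $\Pi_+\Theta\Pi_-$ is a contraction of rank $k$. Hence $\|H_\psi\Pi^s\|^2_{HS}\le\delta+k$.

Finally let $m=\lfloor n/2\rfloor$. Since $z^jsV_m\subset sV_n$ for $0\le j<m$, Lemma 2 gives $\|(1-\Pi^s)\Pi_m\|_{HS}^2\le C$. The Hankel operators are contractions, so

$$\mathcal E_m(\psi)=\|H_\psi\Pi_m\|^2_{HS}+\|H_{\bar\psi}\Pi_m\|^2_{HS}\le4\delta+C.$$

As $\mathcal E_n\le3\mathcal E_m$, this proves (3). ∎

### 2.3 An $L^4$ estimate

The next result plays the part of a Lebedev–Milin inequality at finite $n$. The connection between that inequality and Szegő's theorem was observed by Widom [14]. The summation over scales in Step 3 uses a device of Hedberg [15].

**Proposition 4.** *If $n\ge6k$, $|f|=1$ and $M$ has rank $n$, then*

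$$\|\Psi_{n,f}\|_{L^4(\mathbb T^k)}\le Ce^{-c\,\mathcal S_n(f)}.$$

*Proof.* The letters $t,\tau$ range over those numbers $2,1,\frac12,\dots$ which are at least $1/n$. For $x\in\mathbb T$ put

$$I(x,t)=\{y\in\mathbb T:|x-y|\le t\},\qquad\omega_t(\psi;x)^2=\frac1t\int_{I(x,t)}|\psi(x)-\psi(y)|^2dy.$$

For unimodular functions we have $\omega_t\le2$ and $\omega_t(\psi\psi';x)\le\omega_t(\psi;x)+\omega_t(\psi';x)$. By Parseval's identity,

$$\frac1t\int\omega_t(\psi;x)^2dx\asymp\sum_l\min(l^2t,1/t)\,|\psi_l|^2.\tag{5}$$

The sum of (5) over all $t$ is at most $C\mathcal E_n(\psi)$. For the smallest $t$, (5) is comparable to $\mathcal S_n(\psi)$.

*Step 1: a pointwise bound.* Let $p\in\ker M$. Then $f\,\Pi_np=f\,\Pi_np-\Pi_n(fp)$, and $|p-\Pi_np|\le k\|p\|_1$. The integral kernel of $\Pi_n$ is bounded in modulus by

$$\min(n,2/|x-y|)\le4\sum_tt^{-1}\mathbf 1_{|x-y|\le t}.$$

It follows that

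$$|p(x)|\le C\sum_t\frac1t\int_{I(x,t)}\big(|f(x)-f(y)|+\mathbf 1_{t=2}\big)|p(y)|\,dy.$$

As a function of any one variable, $\Psi$ lies in $\ker M$. Applying this bound in each variable, and then the Cauchy–Schwarz inequality, we obtain

$$|\Psi(x)|\le C\sum_{t_1,\dots,t_k}\prod_i\frac{\omega_{t_i}(f;x_i)+\mathbf 1_{t_i=2}}{t_i^{1/2}}\ \Big(\int_{\prod_iI(x_i,t_i)}|\Psi|^2\Big)^{1/2}.$$

In each term we use Lemma 3 with $\zeta_i=(1-t_i/2)x_i$. If $y_i\in I(x_i,t_i)$, then $|y_i-\zeta_i|\le3(1-|\zeta_i|)$, and so $|1-\bar\zeta_jy_i|\le4|1-\bar\zeta_j\zeta_i|$ for all $j$. Hence $\prod_iw(y_i)\ge c\prod_{i,j}|1-\bar\zeta_i\zeta_j|^{-1}$ on the domain of integration. Since $1-|\zeta_i|^2\le t_i$, we find

$$|\Psi(x)|\le C\sum_{t_1,\dots,t_k}e^{-c\,\mathcal E_n(fu)}\prod_i\Big[t_i^{-1/4}\big(\omega_{t_i}(f;x_i)+\mathbf 1_{t_i=2}\big)\prod_{j<i}|1-\bar\zeta_i\zeta_j|^{1/2}\Big].\tag{6}$$

Here $u$ depends on the points $x_i$ and the scales $t_i$.

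*Step 2: removing $u$.* For a set $S\subset\mathbb T$ of fewer than $k$ points, let $U_t(S)$ be the set of points at distance at least $2t$ from $S$, with $U_t(\emptyset)=\mathbb T$. Define

$$e_t(S)=\frac1t\int_{U_t(S)}\omega_t(f;y)^2dy,\qquad E_t(S)=\sum_{\tau\le t}e_\tau(S).$$

Consider a term of (6) with $t_1\le\dots\le t_k$, and let $S_i=\{x_1,\dots,x_{i-1}\}$. We claim that

$$E_{t_i}(S_i)\le C\,\mathcal E_n(fu)+C\qquad(1\le i\le k).\tag{7}$$

Write $u=\prod_ju_j$ with $u_j=(1-\bar\zeta_jz)/|1-\bar\zeta_jz|$. Since $f=(fu)\prod_j\bar u_j$, by (5) it suffices to show, for each $j$, that

$$\sum_{\tau\le t_i}\frac1\tau\int_{U_\tau(S_i)}\omega_\tau(u_j;y)^2dy\le C.\tag{8}$$

Put $\rho(y)=t_j+|y-x_j|$. The derivative of $\arg u_j$ along the circle is $\frac12\big(1-(1-|\zeta_j|^2)|y-\zeta_j|^{-2}\big)$, which is at most $C(1+t_j\rho^{-2})$ in modulus.

In the range of (8) we have $\tau\le t_j$ if $j\ge i$, and $2\tau\le|y-x_j|$ if $j<i$. In both cases $\tau\le\rho(y)$, and $\rho\ge\rho(y)/2$ on $I(y,\tau)$. Thus $\omega_\tau(u_j;y)\le C\tau(1+t_j\rho(y)^{-2})$. Summing over $\tau\le\rho(y)$ bounds the left side of (8) by

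$$C\int\big(\rho+t_j^2\rho^{-3}\big)\,dy\le C.$$

This proves (7). Moreover $\mathcal S_n(f)\le CE_{t_1}(\emptyset)$ by (5). Hence there is a constant $c_0>0$, depending only on $k$, such that

$$e^{-c\,\mathcal E_n(fu)}\le Ce^{-c_0\mathcal S_n(f)}\prod_ie^{-c_0E_{t_i}(S_i)}.$$

If $x_i\notin U_{t_i}(S_i)$, then $|1-\bar\zeta_i\zeta_j|\le3t_i$ for some $j<i$. Our term of (6) is therefore at most $Ce^{-c_0\mathcal S_n(f)}\prod_it_i^{-1/4}a_{t_i}(x_i;S_i)$, where

$$a_t(x;S)=\mathbf 1_{x\in U_t(S)}\,\omega_t(f;x)\,e^{-c_0E_t(S)}+\mathbf 1_{x\notin U_t(S)}\,t^{1/2}+\mathbf 1_{t=2}.$$

The other orderings of the $t_i$ are treated by relabelling. With $\Phi(x;S)=\sum_tt^{-1/4}a_t(x;S)$, we conclude that

$$|\Psi(x)|\le Ce^{-c_0\mathcal S_n(f)}\sum_{\nu}\prod_{i=1}^k\Phi\big(x_{\nu(i)};\{x_{\nu(1)},\dots,x_{\nu(i-1)}\}\big),\tag{9}$$

where $\nu$ runs over the permutations of $1,\dots,k$.

*Step 3: summing over scales.* Fix $S$, and let $\Omega(x)^2=\sum_ta_t(x;S)^2/t$. Then $a_t\le\min(3,\Omega t^{1/2})$, so that

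$$\Phi\le\sum_t\min\big(3t^{-1/4},\Omega\,t^{1/4}\big)\le C\,\Omega^{1/2}.$$

The complement of $U_t(S)$ has measure at most $kt$. Consequently

$$\int\Phi(x;S)^4dx\le C\int\Omega^2\le C\sum_te_t(S)\,e^{-2c_0E_t(S)}+C\le C.$$

The last step holds because the sum is a lower Riemann sum for part of $\int_0^\infty e^{-2c_0E}dE$. This bound is uniform in $S$. We may therefore integrate the fourth power of each product in (9) over $x_{\nu(k)},\dots,x_{\nu(1)}$, in that order, and the proposition follows. ∎

### 2.4 Proof of Theorem 1

We may assume that $n\ge7k$, that $|f|=1$, and that both determinants are nonzero. Split the columns of $M$ into blocks $(M_-,M_0,M_+)$ of widths $k$, $n-k$, $k$. Split the rows of $P$ correspondingly into $P_-,P_0,P_+$. Then

$$(M_-,M_0)=T_n(f),\qquad(M_0,M_+)=T_n(z^kf).$$

The matrix $M_0^*$ has rank $n-k$, and it is the matrix of Section 2.1 for the pair $(n-k,\,z^{-k}\bar f)$. Let $Q$ be its normalised $n\times k$ kernel matrix, and let $\Psi'=\Psi_{n-k,\,z^{-k}\bar f}$. Thus $Q^*M_0=0$ and $\det Q^*Q=\det M_0^*M_0$. We have

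$$|\det P_+|=|D_n(f)|,\qquad|\det Q^*M_+|=|D_n(z^kf)|.\tag{10}$$

The first equality is the statement about complementary minors. The second follows by projecting the columns of $M_+$ onto the orthogonal complement of the range of $M_0$.

Let $N_r=\operatorname{diag}(0,1,\dots,r-1)$. Then

$$T:=MN_{n+k}-N_nM=(\phi_{i-j}),\qquad\phi=-\sum_{|l|<n+k}l\,f_lz^l,\qquad\|\phi\|_2^2\le4n\,\mathcal S_n(f).$$

Let $L$ be the block diagonal matrix $\operatorname{diag}(N_k,0,N_k)$. Since $MP=0$ and $Q^*M_0=0$,

$$n\,Q^*M_+P_+=Q^*(T-ML)P.\tag{11}$$

For $p\in V_{n+k}$ and $q\in V_n$ we have $\langle Tp,q\rangle=\int\phi p\bar q$, while $\|ML\|\le k$. By Hölder's inequality,

$$|\langle(T-ML)p,q\rangle|\le(\|\phi\|_2+k)\,\|p\|_4\|q\|_4.\tag{12}$$

We are free to multiply $P$ on the right by any matrix of determinant one. We use this freedom to make $p_1,\dots,p_k$ multiples of an Auerbach basis of $\ker M\subset L^4$. By the Hahn–Banach theorem, there are then unit vectors $\eta_j\in L^{4/3}$ with $\int p_i\eta_j=\delta_{ij}\|p_i\|_4$. Hence

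$$\prod_i\|p_i\|_4=\int\Psi(x)\prod_j\eta_j(x_j)\,dx\le\|\Psi\|_4.$$

We do the same for $Q$. Taking determinants in (11), and using (10), (12) and Proposition 4, we obtain

$$\begin{aligned}
n^k|D_n(f)D_n(z^kf)|&\le k!\,(\|\phi\|_2+k)^k\,\|\Psi\|_4\|\Psi'\|_4\\
&\le Cn^{k/2}\big(1+\mathcal S_n(f)\big)^{k/2}e^{-c\,\mathcal S_n(f)}\le Cn^{k/2}.
\end{aligned}$$

This proves the theorem. ∎

## 3 Correlators for $U(N)$ symmetry

From now on all constants are absolute. By (1) and Theorem 1 with $k=1,2$, every chain with $U(N)$ symmetry satisfies, at every temperature,

$$X_nY_n\le\frac Cn,\qquad(X_n+Y_n)Z_n\le\frac C{\sqrt n}.\tag{13}$$

The exponent in Theorem 1 is optimal for every $k$. To see this, let $\psi(e^{i\theta})=e^{-i\theta/2}$ for $|\theta|<\pi$, so that $\psi_l=(-1)^l/(\pi(l+\frac12))$. Cauchy's determinant gives the classical formula [16]

$$D_m(\psi)=\prod_{j=0}^{m-1}\frac{j!^2}{\Gamma(j+\frac12)\Gamma(j+\frac32)}\asymp m^{-1/4}.$$

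Take $f(z)=\psi(z^k)$. Then $z^kf=\bar f$. Sorting the indices modulo $k$ splits $T_n(f)$ into $k$ blocks $T_m(\psi)$ with $|m-n/k|<1$. Hence, for fixed $k$,

$$|D_n(f)|=|D_n(z^kf)|\asymp n^{-k/4}.\tag{14}$$

### 3.1 $\gamma=0$

Here $g$ is real, so $T_n(z^{-1}g)=T_n(zg)^*$, and (13) gives

$$|\langle\sigma^x_0\sigma^x_n\rangle|=|\langle\sigma^y_0\sigma^y_n\rangle|\le Cn^{-1/2}.\tag{15}$$

For $k=2$, the symbol in (14) satisfies $zf=\operatorname{sgn}\cos\theta$, which is the symbol of the XX model in zero field. Thus no isotropic chain in the class, at any distance, has transverse correlations exceeding those of the XX model by more than a fixed factor.

The argument does not require $g$ to be even. It therefore applies to every translationally invariant, gauge invariant quasi-free state of the Fermi operators. If $0\le\vartheta(\theta)\le1$ are the occupation numbers, then $g=1-2\vartheta$ and $|\langle\sigma^+_0\sigma^-_n\rangle|=\frac12|D_n(zg)|$. Summing along rows shows that the matrix $(\langle\sigma_i^+\sigma_j^-\rangle)$ on $n$ consecutive sites has norm at most $C\sqrt n$. This is a lattice counterpart, for arbitrary occupation numbers, of the bound of Szegő and Lenard [17] for the ground state of impenetrable bosons.

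### 3.2 $\gamma\ne0$

Now (13) is an uncertainty relation between order and disorder parameters. By (14) with $k=1$, the critical Ising model $\Lambda=1+e^{-i\theta}$ has $X_n=Z_n\asymp n^{-1/4}$. By (13), every chain has $\min(X_n,Z_n)\le Cn^{-1/4}$.

There are also extremal chains of a different kind. For $n\ge2$, take the gapped chain of range $n$ with

$$\Lambda(\theta)=1+in^{-1/2}\sin n\theta.$$

Its ground state has $g_l=0$ unless $n$ divides $l$, with $g_0=1-\frac1{4n}+O(n^{-2})$ and $|g_{\pm n}|\sim\frac12n^{-1/2}$. Each matrix in (1) has one nonzero entry in each row and column, so

$$Z_n=g_0^n\to e^{-1/4},\qquad X_n=Y_n=g_0^{n-1}|g_n|\sim\tfrac12e^{-1/4}n^{-1/2}.$$

This family attains the order of both bounds in (13) at once. Yet each member has an analytic symbol, and its transverse correlations eventually decay exponentially. The largest correlations at a given distance therefore cannot be read off from the asymptotics of fixed chains.

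## 4 Correlators for orthogonal and symplectic symmetry

Each remaining class has an orthonormal basis $\varphi_0,\varphi_1,\dots$ of $L^2([0,\pi],d\theta/\pi)$, listed in Appendix A, in which the correlation matrix is $\mathcal M_{ij}=\int g\varphi_i\varphi_j$. Wick's theorem gives the correlation with the end spin as

$$X_n^\partial:=|\langle\sigma^x_0\sigma^x_n\rangle|=\big|\det(\mathcal M_{i,j+1})_{i,j=0}^{n-1}\big|.$$

**Theorem 5.** *In each orthogonal and symplectic class, $X^\partial_n\le Cn^{-3/4}$ for all $n\ge1$ and all real, even, measurable $g$ with $|g|\le1$. For $g=\operatorname{sgn}\cos\theta$ and even $n$, we have $X_n^\partial\ge cn^{-3/4}$.*

For the upper bound we may take $n$ large and, by weak approximation, assume that $g=\pm1$.

Write $\Delta_n(\psi)=\det(\int\psi\varphi_i\varphi_j)_{i,j=0}^{n-1}$. This is the group average of $\prod\psi(\theta_j)$ over $n$ free eigenangles. Let $\chi_a(\theta)=2\cos a-2\cos\theta$.

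We use one result of Claeys, Glesner, Minakov and Yang [8, Theorem 2.2, with $m=1$, $\alpha_1=\frac12$, $\beta_1=0$, $V=0$]. Uniformly for $0<a<\pi$,

$$\Delta_n(|\chi_a|)\asymp n^{1/4}\Big(\sin\frac a2+\frac1n\Big)^{\mu_0}\Big(\cos\frac a2+\frac1n\Big)^{\mu_\pi},$$

where $\mu_\theta=-\frac34$ if $\varphi_0(\theta)=0$, and $\mu_\theta=\frac14$ otherwise. In particular,

$$\varphi_0(a)^2\Delta_n(|\chi_a|)\le Cn^{1/4},\qquad\Delta_n(|\chi_{\pi/2}|)\ge cn^{1/4}.\tag{16}$$

We also use the Jackson kernel

$$J(\theta)=\Big(\frac{\sin(d\theta/2)}{d\sin(\theta/2)}\Big)^4,\qquad d=\lfloor n/2\rfloor.$$

It is a nonnegative trigonometric polynomial of degree less than $n$. It satisfies $J(0)=1$, $J_0=\int J\ge c/n$, and $J(\theta)\le C(1+n|\theta|)^{-4}$ for $|\theta|\le\pi$.

### 4.1 The upper bound

**Lemma 6.** *If $g=\pm1$ is even and $0<a<\pi$, then*

$$|\Delta_n(g\chi_a)|\le Ce^{-c\,\mathcal S_n(g)}\Delta_n(|\chi_a|).$$

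*Proof.* Let $W=\chi_a\varphi_0^2$. This is a trigonometric polynomial of degree at most $3$. Its modulus is a constant times a product of at most six factors $|e^{i\theta}-\xi|$, with $\xi\in\{\pm1,e^{\pm ia}\}$.

Let $K$ be the projection onto the functions $|W|^{1/2}q$, where $q$ is a cosine polynomial of degree less than $n$. Put $\tilde g=g\operatorname{sgn}\chi_a$. The ratio $\Delta_n(g\chi_a)/\Delta_n(|\chi_a|)$ is the determinant of the compression of $\tilde g$ to the range of $K$. Its square is therefore at most $e^{-\delta}$, where

$$\delta=n-\operatorname{tr}\big[(K\tilde gK)^2\big]=\frac12\iint\big(\tilde g(x)-\tilde g(y)\big)^2K(x,y)^2.$$

The polynomial $q^2W$ has degree at most $2n+1$, so $\|q^2W\|_\infty\le Cn\|q^2W\|_1$. This gives $K(x,x)\le Cn$, and hence $|K(x,y)|\le Cn$. For fixed $x$, the function $K(x,\cdot)^2$ is itself of the form $|q^2W|$. By Bernstein's inequality it is Lipschitz with constant $Cn^3$.

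Suppose that $x\in[0,\pi]$ is at distance at least $2/n$ from $0$, $a$ and $\pi$. Then $|W(\theta)|\le|W(x)|(1+n|\theta-x|)^6$ for all real $\theta$. The test polynomial $q(\theta)=J(\theta-x)+J(\theta+x)$ thus has $q(x)\ge1$ and $\int q^2|W|\le C|W(x)|/n$. It follows that $K(x,x)\ge cn$.

Hence there is an absolute $\varepsilon\in(0,1)$ such that $K(x,y)^2\ge cn^2$ for these $x$ and all $|y-x|\le\varepsilon/n$. For such pairs $|\tilde g(x)-\tilde g(y)|=|g(x)-g(y)|$. The excluded points $x$ have measure $O(1/n)$, and $g$ is even. Therefore

$$\delta\ge cn^2\int_{|r|\le\varepsilon/n}\|g(\cdot+r)-g\|_2^2\,dr-C\ge c\,\mathcal S_n(g)-C.\qquad∎$$

Each ratio $\varphi_j/\varphi_0$ is a polynomial of degree $j$ in $2\cos\theta$. For $j\ge1$ its leading coefficient $\kappa$ is $2^{-1/2}$ for $O^+(2N)$, and $1$ otherwise. Define a polynomial $p$ of degree at most $n$ by

$$\varphi_0(a)\,p(\cos a)=\det\begin{pmatrix}(\mathcal M_{ij})_{0\le i<n,\ 0\le j\le n}\\ \varphi_0(a)\ \ \cdots\ \ \varphi_n(a)\end{pmatrix}.$$

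Heine's formula reads

$$p(\cos a)=\kappa\,\Delta_n(g\chi_a).\tag{17}$$

Put $F(\theta)=\varphi_0(\theta)^2p(\cos\theta)$. By (16), (17) and Lemma 6,

$$\|F\|_\infty\le Cn^{1/4}e^{-c\,\mathcal S_n(g)}.$$

Integrating the last row of the determinant against $\varphi_0$ shows that $X_n^\partial=|\int F|$. Integrating it against $g\varphi_i$ with $i<n$ gives zero. Thus the even function $gF$ has no Fourier modes of order less than $n$, and $J*(gF)=0$. Consequently

$$J_0\int F=\iint J(x-y)\big(1-g(x)g(y)\big)F(y).$$

The factor multiplying $F$ is nonnegative, and its integral is $\sum_l(J_0-J_l)|g_l|^2$. The decay of $J$ gives $1-J_l/J_0\le C\min(l^2/n^2,1)$. Hence

$$X_n^\partial\le\frac Cn\,\mathcal S_n(g)\,\|F\|_\infty\le Cn^{-3/4}\,\mathcal S_n(g)\,e^{-c\,\mathcal S_n(g)}\le Cn^{-3/4}.$$

### 4.2 The lower bound

Let $g=\operatorname{sgn}\cos\theta$ and $n=2m$. Then $g\chi_{\pi/2}=-|\chi_{\pi/2}|$, so (16) and (17) give $p(0)\ge cn^{1/4}$. In particular $p\ne0$, so the $n$ orthogonality conditions determine $p$ up to a factor.

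In the variable $x=\cos\theta$, the measure $\varphi_0^2\,d\theta$ is a constant multiple of $(1+\epsilon x)(1-x^2)^\alpha dx$, with $\epsilon$ and $\alpha$ as in Appendix A. Consider the Jacobi polynomial

$$q_m(y)=\frac{(1-y)^{-\alpha}}{m!}\frac{d^m}{dy^m}\big[y^m(1-y)^{m+\alpha}\big],\qquad q_m(0)=1.$$

For $0\le j\le2m$ we have

$$\int_{-1}^1q_m(x^2)\,x^j\operatorname{sgn}(x)\,(1-x^2)^\alpha dx=0.$$

This holds by parity for even $j$, and by the orthogonality of $q_m$ for odd $j$. Hence $q_m(x^2)$ satisfies the orthogonality conditions for each value of $\epsilon$, and $p(x)=p(0)q_m(x^2)$.

Substituting $y=x^2$ and integrating by parts $m$ times, we find

$$X_n^\partial\asymp p(0)\int_0^1q_m(y)\,y^{-1/2}(1-y)^\alpha dy=p(0)\,\frac{\Gamma(m+\frac12)\,\Gamma(m+\alpha+1)}{m!\ \Gamma(m+\alpha+\frac32)}\ge cn^{-3/4}.$$

This completes the proof of Theorem 5. ∎

For an individual isotropic chain, the exponent depends on the number of Fermi points. The worst case over the whole class does not: it is $\frac12$ between two spins of a translationally invariant chain, and $\frac34$ from the end spin in each of the classes with a boundary. Our method does not give the best constants. In particular, we do not know whether the XX model in zero field exactly maximises the left side of (15) for every $n$.

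## Appendix A. Symmetry classes

The correlation matrices are those of [1, 2]. The last column is used in Section 4.2.

| Group | Matrix entries $\mathcal M_{ij}$ | Basis $\varphi_j(\theta)$ | $(\epsilon,\alpha)$ |
|---|---|---|---|
| $O^+(2N)$ | $g_{i-j}+g_{i+j}$, with row $0$ and column $0$ each divided by $\sqrt2$ | $1$ for $j=0$; $\sqrt2\cos j\theta$ for $j\ge1$ | $(0,-\frac12)$ |
| $Sp(2N)$, $O^-(2N+2)$ | $g_{i-j}-g_{i+j+2}$ | $\sqrt2\sin(j+1)\theta$ | $(0,\frac12)$ |
| $O^+(2N+1)$ | $g_{i-j}-g_{i+j+1}$ | $\sqrt2\sin(j+\frac12)\theta$ | $(-1,-\frac12)$ |
| $O^-(2N+1)$ | $g_{i-j}+g_{i+j+1}$ | $\sqrt2\cos(j+\frac12)\theta$ | $(1,-\frac12)$ |

## References

1. J. P. Keating and F. Mezzadri, Random matrix theory and entanglement in quantum spin chains, *Commun. Math. Phys.* 252 (2004).
2. J. Hutchinson, J. P. Keating and F. Mezzadri, Random matrix theory and critical phenomena in quantum spin chains, *Phys. Rev. E* 92 (2015).
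3. J. Hutchinson and N. G. Jones, Fisher–Hartwig determinants, conformal field theory and universality in generalised XX models, arXiv:1603.05612.
4. N. G. Jones and R. Verresen, Asymptotic correlations in gapped and critical topological phases of 1D quantum systems, arXiv:1805.06904.
5. N. G. Jones, R. Thorngren and R. Verresen, Bulk-boundary correspondence and singularity-filling in long-range free-fermion chains, arXiv:2211.15690.
6. P. Deift, A. Its and I. Krasovsky, Asymptotics of Toeplitz, Hankel, and Toeplitz+Hankel determinants with Fisher–Hartwig singularities, *Ann. of Math.* 174 (2011).
7. B. Fahs, Uniform asymptotics of Toeplitz determinants with Fisher–Hartwig singularities, *Commun. Math. Phys.* 383 (2021).
8. T. Claeys, G. Glesner, A. Minakov and M. Yang, Asymptotics for averages over classical orthogonal ensembles, arXiv:2008.07785.
9. N. Bradinoff and M. Duits, On Toeplitz determinants and CUE linear statistics with slow Fourier decay, arXiv:2608.13182.
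10. M. Levin, Constraints on order and disorder parameters in quantum spin chains, arXiv:1903.09028.
11. J. Yi and C. Wang, Order-disorder trade-off in dirty quantum systems, arXiv:2605.28949.
12. E. Lieb, T. Schultz and D. Mattis, Two soluble models of an antiferromagnetic chain, *Ann. Phys.* 16 (1961).
13. B. Simon, *Orthogonal Polynomials on the Unit Circle, Part 1*, American Mathematical Society, 2005.
14. H. Widom, On an inequality of Osgood, Phillips and Sarnak, *Proc. Amer. Math. Soc.* 102 (1988).
15. L. I. Hedberg, On certain convolution inequalities, *Proc. Amer. Math. Soc.* 36 (1972).
16. B. M. McCoy and T. T. Wu, *The Two-Dimensional Ising Model*, Harvard University Press, 1973.
17. A. Lenard, Momentum distribution in the ground state of the one-dimensional system of impenetrable bosons, *J. Math. Phys.* 5 (1964).
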